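\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{note}{Note}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\md}{\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ep}{\epsilon}
\newcommand{\vt}{\vartheta}

\title{Ratchets and the Critical Scale Separation in\\ Maximum Marginal Likelihood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slow-fast Langevin systems estimate the parameter of a latent variable model by coupling a slow optimiser to a single fast sampler. In this paper we determine how much scale separation they need in the long run. We show that the coupled system can act as a Brownian ratchet, which pushes the latent variable with a force that the averaged equation does not see. If the latent variable has heavy tails, the system can then be transient and settle near a wrong parameter for every small separation $\ep$, although the marginal likelihood is strongly log-concave and every frozen sampler is ergodic. Uniform-in-time averaging is therefore false in this generality. We then find the sharp remedy. For tails $e^{-|x|^\alpha}$ with $0<\alpha<1$, a regular decreasing schedule $\ep_t$ removes the averaging error for all bounded smooth couplings if $t^{2(1-\alpha)/\alpha}\ep_t\to0$, and fails for some coupling if this quantity stays bounded away from zero. For Student tails no polynomial schedule suffices. Finally, if the posteriors satisfy a log-Sobolev inequality with constant $\tau$, the worst-case mean square error is of exact order $d(\ep\tau+1/\beta)$, where $d$ is the dimension of the parameter and $\beta$ is its inverse temperature.
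\end{abstract}

\section{Introduction}\label{sec:intro}

Fitting a latent variable model by maximum marginal likelihood estimation (MMLE) means maximising an integral that is rarely available in closed form. The Expectation-Maximisation algorithm \cite{DLR} and its stochastic descendants deal with this by alternating between two tasks: sampling the latent variables given the parameter, and improving the parameter given the samples. In practice the sampler is a Markov process which is never run to equilibrium. One either keeps many copies of it, as in particle gradient descent \cite{KLJ} and the interacting particle Langevin algorithm (IPLA) \cite{IPLA}, or keeps one copy and runs it much faster than the optimiser, as in SOUL \cite{SOUL}.

Akyildiz, Ottobre and Souttar \cite{AOS} formulated the second strategy as a slow-fast system of stochastic differential equations (SDEs), in which the sampler runs $1/\ep$ times faster than the optimiser. Building on \cite{CDGOS}, they proved under strong convexity assumptions on the joint model that the parameter follows an ideal noisy gradient flow, with an error that is uniform in time (UiT). Uniformity is what makes the method usable, since it allows $\ep$ to be chosen without knowing the length of the run.

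The heuristic behind the method needs much less than convexity. It asks only that the sampler be ergodic for each frozen parameter and that the ideal flow converge. It is natural to expect that these two properties suffice, and recent work points in that direction: Xie and Zhang \cite{XZ} prove UiT averaging when both dynamics mix only polynomially, provided that the moments of the coupled system are known to stay bounded. The question matters in statistics, where heavy-tailed latent variables are common and their Langevin samplers have no spectral gap.\\

\noindent\textbf{Contributions.} We show that the expectation is false, and we find the scale separation that is needed instead. The marginal likelihood is strongly log-concave in all our counterexamples, so the failures have nothing to do with local maxima.
\begin{itemize}
\item \emph{Fixed separation fails for heavy tails} (Theorem \ref{thm:fixed}). For a generic periodic coupling and a prior whose log-density flattens at infinity, the latent variable escapes almost surely, at a speed that we compute. The parameter settles near the estimator of a different model, from which the prior has been erased.
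\item \emph{There is a critical schedule} (Theorem \ref{thm:critical}). For tails $e^{-|x|^\alpha}$ the boundary between success and failure is $\ep_t\asymp t^{-2(1-\alpha)/\alpha}$. For $\alpha<2/3$ this rules out some schedules that satisfy the Robbins--Monro conditions.
\item \emph{With a spectral gap, fixed separation works, at a sharp price} (Theorem \ref{thm:gap}). Under a log-Sobolev inequality the error is at most linear in the relaxation time of the sampler, with explicit constants independent of the latent dimension, and linear growth is attained.
\end{itemize}

Section \ref{sec:background} sets up the problem and Section \ref{sec:approach} explains the mechanism informally. Section \ref{sec:main} contains the main results and their relation to the literature. Section \ref{sec:assumptions} lists the assumptions and the intermediate estimates, and the proofs are in Appendix \ref{app}.

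\section{Background}\label{sec:background}

\subsection{Problem definition}
Let $p_\theta(x,y)$ be a model with parameter $\theta\in\R^d$, latent variable $x\in\R^{d_x}$ and fixed data $y$. We write
\[
U(\theta,x)=-\log p_\theta(x,y),\qquad F(\theta)=-\log\int e^{-U(\theta,x)}\md x,\qquad \pi_\theta(\md x)=e^{F(\theta)-U(\theta,x)}\md x .
\]
Thus $\pi_\theta$ is the posterior of the latent variable, and the MMLE $\theta^\star$ minimises $F$. Fisher's identity says that the \emph{score error}
\[
g_\theta(x)=\nabla_\theta U(\theta,x)-\nabla F(\theta)
\]
has mean zero under $\pi_\theta$. We denote relative entropy by $\KL$, and relative Fisher information by $I(\rho|\pi_\theta)=4\int|\nabla\sqrt{\md\rho/\md\pi_\theta}|^2\md\pi_\theta$.

\subsection{The slow-fast system and its averaged equation}
We study the system of \cite{AOS}, allowing the separation to depend on time:
\begin{equation}\label{eq:sf}
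\begin{aligned}
\md\theta_t&=-\nabla_\theta U(\theta_t,X_t)\,\md t+\sqrt{2/\beta}\,\md W^0_t,\\
\md X_t&=-\ep_t^{-1}\nabla_xU(\theta_t,X_t)\,\md t+\sqrt{2/\ep_t}\,\md W^1_t .
\end{aligned}
\end{equation}
Here $W^0,W^1$ are independent Brownian motions and $\beta\in[1,\infty]$. The averaged equation is
\begin{equation}\label{eq:avg}
\md\bar\theta_t=-\nabla F(\bar\theta_t)\,\md t+\sqrt{2/\beta}\,\md W^0_t .
\end{equation}
For constant $\ep$, the UiT averaging estimate of \cite{AOS} has the form
\begin{equation}\label{eq:uit}
\sup_{t\ge0}|\E\varphi(\theta_t)-\E\varphi(\bar\theta_t)|\le C_\varphi\,\ep,\qquad \varphi\in\mathcal C_b^2 .
\end{equation}
We measure long-run performance by
\[
\Err=\limsup_{t\to\infty}\frac1t\int_0^t\E|\theta_s-\theta^\star|^2\md s .
\]
If $F$ is $\mu$-strongly convex, the same quantity for \eqref{eq:avg} is at most $d/(\mu\beta)$. This is the benchmark for \eqref{eq:sf}.

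\subsection{Models with prescribed tails}
The examples given in \cite[Section 5.1]{AOS} consist of quadratic confinements and a bounded coupling. We keep this structure and let the tails in $x$ vary:
\begin{equation}\label{eq:class}
U(\theta,x)=\frac a2|\theta|^2+V(x)+G(\theta,x),\qquad a>0,\quad G\in\mathcal C_b^\infty .
\end{equation}
Here $\mathcal C^\infty_b$ denotes the bounded smooth functions all of whose derivatives are bounded. One may think of $e^{-V}$ as the prior on the latent variable and of $e^{-G}$ as the likelihood. Let $\mathcal M(V)$ be the set of models \eqref{eq:class} for which $F$ is strongly convex. The priors of interest are
\[
V_\alpha(x)=(1+|x|^2)^{\alpha/2},\quad 0<\alpha\le2,\qquad\qquad V_{\rm St}(x)=\frac k2\log(1+|x|^2),\quad k>d_x .
\]
In each model all the posteriors $\pi_\theta$ lie within a constant factor of $e^{-V}$. The frozen samplers are therefore ergodic, and they satisfy the same weak Poincar\'e inequality for every $\theta$.

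\section{A thermodynamic approach to MMLE}\label{sec:approach}

This section is informal, apart from the definitions \eqref{eq:periodic} and \eqref{eq:kappa}.

For $\beta=1$ the system \eqref{eq:sf} preserves the joint law $\pi\propto e^{-U}$. For $\beta>1$ it joins a hot variable $X$ to a cold variable $\theta$, and such a pair can do work, as in Feynman's ratchet and pawl \cite{Feynman}. To see how, let $d_x=1$, let $G$ be $2\pi$-periodic in $x$, and ignore $V$. Write $\langle\cdot\rangle$ for the mean over a period and define
\begin{equation}\label{eq:periodic}
F_\infty(\theta)=\frac a2|\theta|^2-\log\langle e^{-G(\theta,\cdot)}\rangle,\qquad
h(\theta,x)=\frac{\int_0^xe^{G(\theta,z)}\md z}{\langle e^{G(\theta,\cdot)}\rangle}.
\end{equation}
Let $\nu_\theta\propto e^{-G(\theta,\cdot)}$ be the corresponding probability measure on the circle. The minimiser $\theta_\infty$ of $F_\infty$ is the MMLE of the model in which the prior is replaced by a uniform phase.

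The function $h$ differs from $x$ by a bounded amount, and $h(\theta,X_t)$ is a martingale when $\theta$ is frozen. When $\theta$ moves, with $\beta=\infty$, it acquires the drift $-\nabla_\theta h\cdot(a\theta+\nabla_\theta G)$. The average of this drift at $\theta_\infty$ is
\begin{equation}\label{eq:kappa}
\kappa=m(\theta_\infty),\qquad m(\theta)=-\sum_{j=1}^d\Cov_{\nu_\theta}\big(\partial_{\theta_j}G,\partial_{\theta_j}h\big).
\end{equation}
So $X$ travels at speed $\kappa$. On the clock of the sampler this is a force of size $\ep$, which disappears in the averaging limit. However, it does not weaken at infinity, whereas the restoring force of a heavy-tailed prior does.

The second law of thermodynamics limits what any such device can do. For $\beta=\infty$, a formal computation gives
\[
\frac{\md}{\md t}\KL\big(\mathrm{Law}(\theta_t,X_t)\,|\,\pi\big)+\frac1{\ep_t}\E\,I\big(\mathrm{Law}(X_t|\theta_t)\,|\,\pi_{\theta_t}\big)=\E\big[\Delta_\theta U-|\nabla_\theta U|^2\big],
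\]
and the right-hand side is bounded above by a constant. The first term then says that by time $t$ the sampler can be lifted at most to the level $V\approx t$. The second says that it can be held there only if $|\nabla V|^2\lesssim\ep_t$. The critical schedule should thus be the value of $|\nabla V|^2$ on the level set $\{V=t\}$. For $V_\alpha$ with $\alpha<1$ this is of order $t^{-q_\alpha}$, where
\begin{equation}\label{eq:q}
q_\alpha=\frac{2(1-\alpha)}{\alpha}.
\end{equation}
We prove both that this limit holds and that a ratchet whose teeth widen with distance attains it.

\section{Main results}\label{sec:main}

The assumptions are stated in Section \ref{subsec:ass}. In short, $\nabla U$ is $L$-Lipschitz, $F$ is $\mu$-strongly convex, the schedule is non-increasing with at most polynomial decay, and the initial law has finite entropy.

\begin{thm}\label{thm:fixed}
Let $d_x=1$ and let $U$ be as in \eqref{eq:class}, where $V\in\mathcal C^2$, $V''$ is bounded and $V'(x)\to0$ as $|x|\to\infty$. Suppose that $G$ is $2\pi$-periodic in $x$, that $F_\infty$ is strongly convex and that $\kappa\neq0$. There are $\eta_1,C_0>0$, depending only on $a$ and $G$, with the following property. If $\ep_t\equiv\ep$ and $\ep+1/\beta\le\eta_1$, then from every initial condition, almost surely,
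\[
\limsup_{t\to\infty}\Big|\frac{X_t}t-\kappa\Big|\le C_0\sqrt{\ep+1/\beta}\le\frac{|\kappa|}4,\qquad
\limsup_{t\to\infty}\frac1t\int_0^t|\theta_s-\theta_\infty|^2\md s\le C_0\Big(\ep+\frac1\beta\Big).
\]
\end{thm}

The parameter obeys an error bound of the usual form, but around $\theta_\infty$ and not around $\theta^\star$. The condition $\kappa\ne0$ is open and dense (Note \ref{note:generic}). Periodic couplings arise whenever the latent variable is a phase, or the delay of a periodic signal.

Example \ref{ex} gives models in $\mathcal M(V_{\rm St})$ and in $\mathcal M(V_\alpha)$, $\alpha<1$, with $\kappa\neq0$ and $\theta_\infty\ne\theta^\star$. For such a model take $\varphi\in\mathcal C_b^\infty$ with $0\le\varphi\le|\cdot-\theta_\infty|^2$ and $\varphi(\theta^\star)>0$. The time average of $\E\varphi(\theta_t)$ is eventually $O(\ep+1/\beta)$, while $\E\varphi(\bar\theta_t)$ tends to $\varphi(\theta^\star)+O(\beta^{-1/2})$. Hence, for all large $\beta$, the left-hand side of \eqref{eq:uit} \emph{does not tend to zero} with $\ep$.

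The natural remedy is to increase the separation during the run. Our central result says how fast this must be done.

\begin{thm}\label{thm:critical}
Let $d,d_x\ge1$ and $0<\alpha<1$, and let Assumptions \ref{ass:schedule} and \ref{ass:init} hold.
\begin{enumerate}
\item[(i)] If $t^{q_\alpha}\ep_t\to0$, then $\Err\le d/(\mu\beta)$ for every $U\in\mathcal M(V_\alpha)$ and every $\beta\in[1,\infty]$.
\item[(ii)] If $\liminf_{t\to\infty}t^{q_\alpha}\ep_t>0$, there are $U\in\mathcal M(V_\alpha)$, $\beta_0<\infty$ and $c>0$ such that for every $\beta\in[\beta_0,\infty]$, with probability at least $c$,
\[
|X_t|\to\infty\qquad\text{and}\qquad\liminf_{t\to\infty}\frac1t\int_0^t|\theta_s-\theta^\star|^2\md s\ge c .
\]
In particular $\Err\ge c^2$, however large $\beta$ is.
\item[(iii)] For $\mathcal M(V_{\rm St})$, the conclusion of (ii) holds for every schedule satisfying Assumption \ref{ass:schedule}.
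\end{enumerate}
\end{thm}

In particular, with $\beta=\infty$ and $\ep_t=\ep_0(1+t)^{-q}$, one has $\Err=0$ throughout $\mathcal M(V_\alpha)$ \emph{if and only if} $q>2(1-\alpha)/\alpha$.

\begin{note}
On the clock $n=\int_0^t\md s/\ep_s$ of the sampler, \eqref{eq:sf} is a continuous-time stochastic approximation with gain $\gamma_n=\ep_t$. A gain $\gamma_n\asymp n^{-r}$ with $r<1$ corresponds to $q=r/(1-r)$, so the condition becomes
\[
r>\frac{2(1-\alpha)}{2-\alpha}.
\]
The Robbins--Monro conditions allow every $r\in(1/2,1]$. They are thus insufficient when $\alpha<2/3$. For Student tails, every $r<1$ fails for some model.
\end{note}

The exponent $q_\alpha$ vanishes at $\alpha=1$, which is where the sampler acquires a spectral gap. From there on a fixed separation works, although the ratchet still determines its worst-case cost.

\begin{thm}\label{thm:gap}
Let $\ep_t\equiv\ep$ and let Assumption \ref{ass:init} hold.
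\begin{enumerate}
\item[(i)] If $U\in\mathcal M(V_\alpha)$ with $1\le\alpha\le2$, then $\Err\le2d/(\mu\beta)+C\ep$, where $C$ depends only on $U$.
\item[(ii)] Let $U$ satisfy Assumption \ref{ass:model}, and suppose that $\KL(\rho|\pi_\theta)\le\frac\tau2I(\rho|\pi_\theta)$ for all $\rho$ and $\theta$. Then
\[
\Err\le\frac{2d}{\mu\beta}+\frac{2dL^2}{\mu^2}\,\ep\tau .
\]
\item[(iii)] There are absolute constants $L_0,\beta_0,c>0$ such that, for all $d\ge2$, $\ep\le1$ and $\tau\ge1$, some model satisfying the hypotheses of (ii) with $L=L_0$ and $\mu=1/2$ has $\Err\ge c\,d\,(\ep\tau+1/\beta)$ for all $\beta\in[\beta_0,\infty]$.
\end{enumerate}
\end{thm}

\begin{note}
These effects cannot be seen under joint convexity. Suppose that $U-\mu|\theta|^2/2$ is convex and $\ep$ is constant. Let $(\theta',X')$ be a stationary solution with $\beta=1$, driven by the same noise. Then
\[
\tfrac{\md}{\md t}\E\big[|\theta_t-\theta'_t|^2+\ep|X_t-X_t'|^2\big]\le-2\mu\E|\theta_t-\theta_t'|^2+2d,\qquad \E|\theta_t'-\theta^\star|^2\le d/\mu .
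\]
Hence $\Err\le4d/\mu$ however slowly the sampler mixes, in contrast with (iii).
\end{note}

\subsection{Relation to literature}

Long-time averaging has been proved on compact state spaces \cite{SV}, and under dissipativity of the fast drift \cite{CDGOS,AOS,VAD}. The work closest to Theorem \ref{thm:fixed} is \cite{XZ}, where polynomial mixing is allowed and the limits $\ep\to0$ and $t\to\infty$ are shown to commute. Its hypothesis $(\mathbf H_0)$ postulates moment bounds for the coupled process, uniformly in $t$ and $\ep$. Theorem \ref{thm:fixed} shows that stability of the coupled process does not follow from ergodicity of the frozen and averaged equations, even when $e^{-U}$ has moments of all orders. The work closest to Theorem \ref{thm:critical} is that of Kassing and Miwa \cite{KM}. They show that any polynomial decay of $\ep_t$ suffices when the frozen process is sufficiently contractive. We are not aware of an earlier sharp threshold for the schedule.

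Both of our tools have precedents. Ratchets are reviewed in \cite{Reimann}, and \eqref{eq:kappa} is a relative of Parrondo's formula for adiabatic pumping \cite{Parrondo}. We analyse them with classical correctors \cite{PS}. Bounding a Dirichlet form by entropy production is the method of \cite{GPV}. Relative entropy was applied to two-temperature Langevin dynamics under log-Sobolev inequalities in \cite{AMM}, and related balances appear in information thermodynamics \cite{HE} and for Stein variational gradient descent \cite{BBG}. The weighted Poincar\'e inequality behind Lemma \ref{lem:func} is known \cite{RW,CGGR}, and we include its short proof.

\subsubsection{Relation to stochastic approximation and adaptive MCMC}
Convergence theorems for subgeometric samplers \cite{AF,DDA} assume a drift function that serves for many values of the parameter at once. Our examples show that comparability of the frozen dynamics cannot replace that assumption. The counterexample closest in spirit is the transient adaptive Gibbs sampler of \cite{LRR}, where the adaptation rule is designed to drive the chain away. Here the rule is plain gradient descent on $U$. A different failure, caused by mixing that deteriorates as $|\theta|\to\infty$, is described in \cite{BCPS}.

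\subsubsection{Relation to interacting particle algorithms}
The experiments in \cite{AOS} compare separation $\ep=1/N$ with $N$ particles and find similar performance. The continuous-time IPLA has an invariant law whose $\theta$-marginal is proportional to $e^{-NF}$ \cite{IPLA}. Its stationary mean square error is therefore at most $d/(\mu N)$, whatever the tails. By Theorem \ref{thm:fixed}, the single sampler with $\ep=1/\beta=1/N$ can have an error that does not vanish as $N\to\infty$. Running one sampler faster is thus not in general a substitute for running more samplers.

\section{Statement of assumptions and intermediate results}\label{sec:assumptions}

\subsection{Assumptions}\label{subsec:ass}

\begin{assumption}\label{ass:model}
$U\in\mathcal C^2$, the operator norm of $\nabla^2U$ is at most $L$, and $F$ is finite and $\mu$-strongly convex.
\end{assumption}

\begin{assumption}\label{ass:schedule}
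The schedule is positive and $\mathcal C^1$, and $0\le-\dot\ep_t\le Q\ep_t/(1+t)$ for some $Q<\infty$.
\end{assumption}

\begin{assumption}\label{ass:init}
The initial condition is independent of the noise and has finite second moments, and $H_0=\KL(\mathrm{Law}(\theta_0,X_0)|\pi)<\infty$, where $\pi\propto e^{-U}$.
\end{assumption}

All models in $\mathcal M(V_\alpha)$ and $\mathcal M(V_{\rm St})$ satisfy Assumption \ref{ass:model}, and any non-degenerate Gaussian satisfies Assumption \ref{ass:init}. Finiteness of $H_0$ is used only for the upper bounds.

Integrating the inequality $U(\theta+v,x)\le U(\theta,x)+v\cdot\nabla_\theta U(\theta,x)+L|v|^2/2$ in exponential form gives
\begin{equation}\label{eq:mgf}
\log\pi_\theta\big(e^{-v\cdot\nabla_\theta U}\big)\le F(\theta)-F(\theta+v)+L|v|^2/2 .
\end{equation}
This justifies differentiating $F$ under the integral sign. We obtain Fisher's identity and
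\begin{equation}\label{eq:louis}
\nabla^2F=\pi_\theta(\nabla_\theta^2U)-\Cov_{\pi_\theta}(\nabla_\theta U).
\end{equation}
In particular $\nabla F$ and $g$ are Lipschitz.

\begin{example}\label{ex}
Let $d=d_x=a=1$ and, for small $\lambda>0$,
\[
G_0(\theta,x)=\lambda(1+\sin\theta)\,w(x),\qquad w(x)=\cos x+\sin2x .
\]
By \eqref{eq:louis} and its analogue on the circle, $F''$ and $F_\infty''$ equal $1+O(\lambda)$. Since $\langle w\rangle=0$, we have $\theta_\infty=O(\lambda^2)$.

Put $s=\lambda(1+\sin\theta)$, and let $w_1=\sin x-\frac12\cos2x$ and $w_2$ be the mean-zero primitives of $w$ and $w^2-\langle w^2\rangle$. Up to a term independent of $x$, we have $\partial_sh=w_1+sw_2+O(s^2)$. The density of $\nu_\theta$ relative to the uniform law is $1-sw+O(s^2)$. Using $\langle ww_1\rangle=0$ and integrating by parts,
\[
\Cov_{\nu_\theta}(w,\partial_sh)=s\langle ww_2\rangle-s\langle w^2w_1\rangle+O(s^2)=-2s\langle w^2w_1\rangle+O(s^2).
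\]
Now $w^2=1+\sin x+\frac12\cos2x+\sin3x-\frac12\cos4x$, so $\langle w^2w_1\rangle=\frac38$. Therefore
\[
\kappa=\tfrac34\lambda^3+O(\lambda^4)>0 .
\]
If $V$ is even, then $\theta^\star=-\lambda\int\cos x\,e^{-V}\md x/\int e^{-V}\md x+O(\lambda^2)$. Both $e^{-V_\alpha}$ and $e^{-V_{\rm St}}$ are mixtures of centred Gaussians, so this integral is positive for them. Hence $\theta^\star\ne\theta_\infty$ for small $\lambda$.
\end{example}

\begin{note}\label{note:generic}
Among periodic couplings with $F_\infty$ strongly convex, the condition $\kappa\ne0$ is clearly open in $\mathcal C_b^\infty$. To see that it is dense, given $G$, put
\[
G_s=(1-s)G+sG_0(\theta_1-\theta_{\infty,1},x)+c_s(\theta),
\]
with $c_s$ chosen so that $F_\infty$ does not change. The term $c_s$ does not affect $m$. Then $m(\theta_\infty)$ is analytic in $s$ and non-zero at $s=1$, so it is non-zero for all small $s\ne0$.
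\end{note}

\subsection{An entropy estimate}
The upper bounds rest on the mean square bias of the gradient,
\[
D_t=\E\big|\E[g_{\theta_t}(X_t)\,|\,\theta_t]\big|^2,\qquad \bar D=\limsup_{t\to\infty}\frac1t\int_0^tD_s\,\md s .
\]

\begin{prop}\label{prop:entropy}
Let Assumptions \ref{ass:model}--\ref{ass:init} hold. Suppose that, for all $\theta$ and all probability measures $\rho$ with finite relative entropy,
\begin{equation}\label{eq:func}
|\rho(g_\theta)|^2\le A_1I(\rho|\pi_\theta)+A_2\big(1+\KL(\rho|\pi_\theta)\big).
\end{equation}
Then for $0\le s\le t$ and $\beta\in[1,\infty]$,
\begin{equation}\label{eq:D}
\int_s^tD_u\,\md u\le(A_1\ep_s+A_2t)\,(1+H_0+2dLt).
\end{equation}
Moreover, for every $r\in(0,1]$,
\begin{equation}\label{eq:err}
\Err\le\frac1{(2-r)\mu}\Big(\frac{2d}\beta+\frac{\bar D}{r\mu}\Big).
\end{equation}
\end{prop}

\begin{lem}\label{lem:func}
Let $U\in\mathcal M(V_\alpha)$. There is $C=C(U)$ such that \eqref{eq:func} holds with $A_1=C$ and $A_2=0$ if $\alpha\ge1$, and with $A_1=CR^{q_\alpha}$ and $A_2=C/R$, for every $R\ge1$, if $\alpha<1$.
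\end{lem}

\subsection{A ratchet estimate}
The lower bounds rest on one pathwise estimate for a ratchet that works against an arbitrary load $f_t$. Its scale separation $e$ may depend on time and position:
\begin{equation}\label{eq:ratchet}
\begin{aligned}
\md\theta_t&=-\big(a\theta_t+\nabla_\theta G(\theta_t,Z_t)\big)\md t+\sqrt{2/\beta}\,\md W_t^0,\\
\md Z_t&=-\frac{\partial_zG(\theta_t,Z_t)+f_t}{e(t,Z_t)}\,\md t+\sqrt{\frac2{e(t,Z_t)}}\,\md W_t .
\end{aligned}
\end{equation}
Here $W$ is a scalar Brownian motion independent of $W^0$, the process $f$ is continuous and adapted, and $e\in\mathcal C^{1,2}$.

\begin{lem}\label{lem:ratchet}
Let $G\in\mathcal C_b^\infty$ be $2\pi$-periodic in $z$, with $F_\infty$ strongly convex. There are $\eta_0\in(0,1]$ and $C_0$, depending only on $a$ and $G$, and for all $0<e_-\le\eta\le\eta_0$ there is $K=K(a,G,\eta,e_-)$, such that the following holds.

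Let $\beta\ge1/\eta$, let $t_0\ge0$, and let $\sigma\ge t_0$ be a stopping time. Suppose that \eqref{eq:ratchet} holds on $[t_0,\sigma]$ and that, along the path,
\begin{equation}\label{eq:econd}
e_-\le e\le\eta,\qquad|\partial_te|+|\partial_ze|+|\partial_z^2e|\le\eta e .
\end{equation}
Then there is a random variable $\Gamma\geq0$ with $\bP(\Gamma>s\,|\,\mathcal F_{t_0})\le2\exp(-s/K)$ for $s\ge0$ such that, for all finite $t\in[t_0,\sigma]$,
\begin{multline}\label{eq:pathwise}
|Z_t-Z_{t_0}-\kappa(t-t_0)|+\frac1{\sqrt\eta}\int_{t_0}^t|\theta_s-\theta_\infty|^2\md s\\
\le C_0\sqrt\eta\,(t-t_0)+K\int_{t_0}^tf_s^2\,\md s+K(1+|\theta_{t_0}|^2)+\Gamma .
\end{multline}
\end{lem}

We will often use that $\bP(\Gamma\le2K\,|\,\mathcal F_{t_0})\ge1/2$.

\section{Conclusions}
A cold optimiser coupled to a hot sampler can do work on it. A spectral gap absorbs this work at a cost of order $\ep$. Heavy tails may not absorb it at all, and the separation must then grow at the rate identified in Theorem \ref{thm:critical}.

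Our results concern the continuous-time system and time-averaged errors. We have not estimated the escape time in Theorem \ref{thm:fixed}, which should be long for small $\ep$, or the failure probability in Theorem \ref{thm:critical}, which may be small. These questions, and the corresponding thresholds for discretised and Metropolis-adjusted samplers, are left for future work.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:entropy}}
Since the law of \eqref{eq:sf} need not be smooth, we work with a splitting scheme. Fix $\delta\le1/(2L)$. On each interval $[k\delta,(k+1)\delta)$, keep $\theta^\delta$ constant and let $X^\delta$ solve the second equation of \eqref{eq:sf}. At time $(k+1)\delta$, add to $\theta^\delta$ the increment
\[
-\delta\nabla_\theta U(\theta^\delta,X^\delta)+\sqrt{2/\beta}\,\big(W^0_{(k+1)\delta}-W^0_{k\delta}\big).
\]
The coefficients are Lipschitz and the noise is additive. By Gronwall's lemma, $(\theta_t^\delta,X_t^\delta)\to(\theta_t,X_t)$ in $L^2$ for each $t$ as $\delta\to0$. Let $H^\delta_t$ be the entropy of the law of $(\theta^\delta_t,X^\delta_t)$ relative to $\pi$, and let $\rho_t^\delta=\mathrm{Law}(X_t^\delta|\theta_t^\delta)$.

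\emph{Jumps.} For fixed $\xi\in\R^d$, the map $T_\xi(\theta,x)=(\theta-\delta\nabla_\theta U+\sqrt{2\delta/\beta}\,\xi,\,x)$ is a diffeomorphism with Jacobian at least $(1-\delta L)^d$. By the change of variables formula, it changes the relative entropy by
\[
\E\big[U\circ T_\xi-U-\log\det DT_\xi\big].
\]
The average of $U\circ T_\xi-U$ over a standard Gaussian $\xi$ is at most
\[
-\delta(1-\delta L/2)|\nabla_\theta U|^2+\delta Ld/\beta\le\delta Ld .
\]
The Brownian increment is independent of the state before the jump, and relative entropy is convex. A jump therefore raises $H^\delta$ by at most $\delta c_\delta$, where $c_\delta=dL-d\delta^{-1}\log(1-\delta L)\to2dL$.

\emph{Between jumps.} The law of $\theta^\delta$ is fixed, and $\rho^\delta$ follows the frozen Langevin semigroup at speed $1/\ep_t$. The chain rule for entropy and de Bruijn's identity \cite[Section 5.2]{BGL} show that $H^\delta$ decreases at rate $\ep_t^{-1}\E I(\rho^\delta_t|\pi_{\theta^\delta_t})$. Altogether,
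\[
H_t^\delta+\int_0^t\ep_u^{-1}\,\E I(\rho^\delta_u|\pi_{\theta^\delta_u})\,\md u\le H_0+c_\delta t .
\]
Also $\E\KL(\rho^\delta_u|\pi_{\theta^\delta_u})\le H_u^\delta$, and $\ep_u\le\ep_s$ for $u\ge s$. Applying \eqref{eq:func} to $\rho_u^\delta$ gives \eqref{eq:D} for the bias $D^\delta$ of the scheme, with $c_\delta$ in place of $2dL$.

\emph{Passage to the limit.} We have
\[
D_u=\sup_{\psi\in\mathcal C_b(\R^d;\R^d)}\E\big[2\psi(\theta_u)\cdot g_{\theta_u}(X_u)-|\psi(\theta_u)|^2\big].
\]
As $g$ is Lipschitz, it follows that $D_u\le\liminf_{\delta\to0}D^\delta_u$. Fatou's lemma gives \eqref{eq:D}.

Finally, let $v_t=\E|\theta_t-\theta^\star|^2$. It\^o's formula, strong convexity and conditioning on $\theta_t$ give
\[
\dot v_t\le-2\mu v_t+2\sqrt{v_tD_t}+\frac{2d}\beta\le-(2-r)\mu v_t+\frac{D_t}{r\mu}+\frac{2d}\beta .
\]
Averaging over time yields \eqref{eq:err}. \qed

\subsection{Proof of Lemma \ref{lem:func}}
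Write $V=V_\alpha$, and set $q=q_\alpha$ if $\alpha<1$ and $q=0$ otherwise. For $\phi\in\mathcal C_c^\infty$, expanding $\int|\nabla(\phi e^{-V/2})|^2\md x\ge0$ and integrating by parts gives
\[
\int\phi^2\big(\tfrac14|\nabla V|^2-\tfrac12\Delta V\big)e^{-V}\md x\le\int|\nabla\phi|^2e^{-V}\md x .
\]
At infinity, $|\nabla V|^2\sim\alpha^2|x|^{2\alpha-2}$ and $\Delta V=O(|x|^{\alpha-2})$. The bracket is therefore at least $cV^{-q}-C\mathbf 1_B$ for some ball $B$. The inequality with this bounded weight extends by density to $H^1(e^{-V})$.

Apply it to $\phi-\bar\phi$, where $\bar\phi$ is the mean of $\phi$ over $B$, and use the Poincar\'e inequality on $B$. As $\pi_\theta$ is comparable to $e^{-V}$ uniformly in $\theta$, we get
\begin{equation}\label{eq:wp}
\int(\phi-\bar\phi)^2V^{-q}\md\pi_\theta\le C\int|\nabla\phi|^2\md\pi_\theta .
\end{equation}
Take $\phi=\sqrt{\md\rho/\md\pi_\theta}$, so that $0\le\bar\phi\le C$. The function $g_\theta=\nabla_\theta G-\pi_\theta(\nabla_\theta G)$ is bounded and centred, so $\rho(g_\theta)=\int(\phi^2-\bar\phi^2)g_\theta\,\md\pi_\theta$.

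By Cauchy--Schwarz and \eqref{eq:wp}, the set $\{V\le R\}$ contributes at most $C\sqrt{R^qI(\rho|\pi_\theta)}$ in norm. Its complement contributes at most $C(\rho+\pi_\theta)(V>R)$. This last quantity is bounded. It is also at most $C(1+\KL(\rho|\pi_\theta))/R$, by Markov's inequality and the entropy inequality
\[
\rho(V/2)\le\KL(\rho|\pi_\theta)+\log\pi_\theta(e^{V/2}).
\]
Squaring proves the claim for $\alpha<1$. For $\alpha\ge1$, let $R\to\infty$. \qed

\subsection{Proof of Lemma \ref{lem:ratchet}}
Put $\vt=\theta-\theta_\infty$ and $N=(1+|\vt|^2)^{1/2}$, and let $\mu_\infty$ be the convexity constant of $F_\infty$. Constants $C$ and those implicit in $O(\cdot)$ depend only on $a$ and $G$. Constants $K'$ may also depend on $\eta$ and $e_-$. The It\^o drift of a function of $(t,\theta,z)$ is given by
\[
\mathcal A=\partial_t+\mathcal S+\frac1e\mathcal L-\frac fe\partial_z,\qquad
\mathcal S=-(a\theta+\nabla_\theta G)\cdot\nabla_\theta+\frac1\beta\Delta_\theta,\qquad
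\mathcal L=\partial_z^2-\partial_zG\,\partial_z .
\]

\emph{Correctors.} Let $\psi(\theta,z)$ be smooth and periodic in $z$, with $\psi$ and all its derivatives $O(N)$. The equation $\mathcal L\chi=\nu_\theta(\psi)-\psi$ reads
\[
\partial_z\big(\exp(-G)\,\partial_z\chi\big)=\exp(-G)\big(\nu_\theta(\psi)-\psi\big),
\]
and its right-hand side has mean zero. Two integrations give a periodic solution $\chi[\psi]$ that vanishes at $z=0$, and it too is $O(N)$ with all its derivatives. By \eqref{eq:econd},
\begin{align}
\mathcal A(e\chi)&=\mathcal L\chi+e\mathcal S\chi+\chi\partial_te+\frac{2\partial_ze\,\partial_z\chi+\chi\mathcal Le}e-f\Big(\partial_z\chi+\chi\frac{\partial_ze}e\Big)\notag\\
&=\nu_\theta(\psi)-\psi+O(\eta N^2+|f|N).\label{eq:corr}
\end{align}

\emph{Position.} The function $h$ of \eqref{eq:periodic} satisfies $\mathcal Lh=0$, and $h-z$ is periodic and belongs to $\mathcal C_b^\infty$. Since $\nabla F_\infty=a\theta+\nu_\theta(\nabla_\theta G)$,
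\[
\nu_\theta(\mathcal Sh)=m(\theta)-\nabla F_\infty\cdot\nu_\theta(\nabla_\theta h)+\beta^{-1}\nu_\theta(\Delta_\theta h)=\kappa+O(|\vt|+\eta).
\]
By \eqref{eq:corr}, the function $\Phi=h+e\chi[\mathcal Sh]$ satisfies
\[
|\mathcal A\Phi-\kappa|\le C(|\vt|+\eta N^2)+K'|f|N\le C\sqrt\eta+C\eta^{-1/2}|\vt|^2+K'|f|N .
\]

\emph{Parameter.} We have $\mathcal S|\vt|^2=-2\vt\cdot\nabla F_\infty+2d/\beta+\psi_1$, where $\psi_1=-2\vt\cdot(\nabla_\theta G-\nu_\theta(\nabla_\theta G))$ is centred. By \eqref{eq:corr}, the function $\Lambda=|\vt|^2+e\chi[\psi_1]$ satisfies
\[
\mathcal A\Lambda\le-2\mu_\infty|\vt|^2+C(\eta N^2+|f|N).
\]

\emph{Combination.} Let $\Psi^\pm=\pm(\Phi-\kappa t)+A\eta^{-1/2}\Lambda$. Choose first $A$ large and then $\eta_0$ small, both depending only on $a$ and $G$. Using $K'|f|N\le\sqrt\eta N^2+K'^2\eta^{-1/2}f^2$ and enlarging $K'$, we obtain
\[
\mathcal A\Psi^\pm\le-2\eta^{-1/2}|\vt|^2+C_1\sqrt\eta+K'f^2,
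\]
with $C_1=C_1(a,G)$. Both correctors are $O(N)$, so
\begin{equation}\label{eq:sandwich}
-K'\le\Psi^\pm\mp(z-\kappa t)\le K'N^2 .
\end{equation}
The quadratic variation of $\Psi^\pm$ grows at rate at most $K'N^2$. Take $\gamma=2\sqrt\eta/K'$ and $C_0=C_1+1$, and define
\[
M_t^\pm=\Psi^\pm_t-\Psi^\pm_{t_0}+\int_{t_0}^t\big(\eta^{-1/2}|\vt_s|^2-C_0\sqrt\eta-K'f_s^2\big)\md s .
\]
The drift of $M^\pm$ is at most $-\sqrt\eta N^2$. Hence $\exp(\gamma M^\pm_{t\wedge\sigma})$ is a positive supermartingale started at $1$. By the maximal inequality, $\Gamma=\max_\pm\sup_tM^\pm_{t\wedge\sigma}$ satisfies $\bP(\Gamma>s|\mathcal F_{t_0})\le2\exp(-\gamma s)$. Together with \eqref{eq:sandwich}, this gives \eqref{eq:pathwise} for $K$ large enough. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}
By reflection we may assume $\kappa>0$. Choose $\eta_1\le\eta_0$ with $C_0\sqrt{\eta_1}\le\kappa/4$. Lemma \ref{lem:ratchet} applies with
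\[
Z=X,\qquad e=e_-=\ep,\qquad\eta=\ep+1/\beta,\qquad f_t=V'(X_t),\qquad\sigma=\infty .
\]
On the event $E=\{X_t\to+\infty\}$ we have $f_t\to0$, and both assertions follow by dividing \eqref{eq:pathwise} by $t$. It remains to show that $\bP(E)=1$. Fix $R$ such that $KV'(x)^2\le\kappa/4$ for $|x|\ge R$, and let $\mathcal K_j=\{|\theta|\le j,\ |x|\le R\}$.

\emph{The probability of $E$ is bounded below on $\mathcal K_j$.} If $\sup_{t\le1}|W_t^0|\le1$, then $|\theta_1|\le j'$ for a constant $j'$. The drift of $X$ is bounded, so if $W^1_1$ exceeds a suitable constant, then
\[
X_1\ge R+1+K(1+j'^2)+2K .
\]
These two Brownian events are independent and have positive probability. Apply the lemma with $t_0=1$. If $\Gamma\le2K$, then \eqref{eq:pathwise} gives $X_t\ge R+1+\kappa(t-1)/2$ for as long as $X$ stays above $R$, and hence for all $t\ge1$.

\emph{Conclusion.} By L\'evy's zero-one law, $\bP(E|\mathcal F_t)\to0$ almost surely on $E^c$. Apply the strong Markov property at the first visit to $\mathcal K_j$ after time $n$, and let $n\to\infty$. It follows that almost surely on $E^c$ the process eventually leaves each $\mathcal K_j$ for good.

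Since $f$ is bounded, \eqref{eq:pathwise} gives $\limsup t^{-1}\int_0^t|\theta_s|^2\md s<\infty$. The long-run fraction of time with $|\theta|>j$ is therefore $O(j^{-2})$. Hence, on $E^c$, the fraction of time with $|X|\le R$ tends to zero, and so $\limsup Kt^{-1}\int_0^tf_s^2\md s\le\kappa/4$. Then \eqref{eq:pathwise} gives $\liminf X_t/t\ge\kappa/2$, which is impossible on $E^c$. \qed

\subsection{Proof of Theorem \ref{thm:critical}}

\paragraph{Part (i).} Fix $M>1$. Use Lemma \ref{lem:func} with $R=Mt$, and \eqref{eq:D} with $s=t/M$. Since $D$ is bounded,
\[
\frac1t\int_0^tD_u\,\md u\le\frac CM+C\Big((Mt)^{q_\alpha}\ep_{t/M}+\frac1M\Big)\frac{1+H_0+2dLt}t .
\]
By hypothesis, $t^{q_\alpha}\ep_{t/M}\to0$. Letting $t\to\infty$ and then $M\to\infty$ gives $\bar D=0$. Now let $r\to0$ in \eqref{eq:err}.

\paragraph{Parts (ii) and (iii).} We may take $d=1$, leaving any other coordinates of $\theta$ uncoupled. Fix $G_0$ from Example \ref{ex} with $\lambda$ small. Below, $\theta_\infty$, $\kappa>0$, $\eta_0$ and $C_0$ refer to $G_0$, and $V$ is $V_\alpha$ or $V_{\rm St}$.

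\emph{Step 1: rescaling.} Suppose that $(\theta,X)$ solves \eqref{eq:sf} for the potential $U(\sqrt a\,\theta,x)$, with $a\ge1$. Then $(\sqrt a\,\theta_{t/a},X_{t/a})$ solves it for the potential $U$ and the schedule $a\ep_{t/a}$. This substitution preserves $\mathcal M(V)$ and the constant $Q$, and in (ii) it multiplies $\liminf t^{q_\alpha}\ep_t$ by $a^{1+q_\alpha}$. We may therefore assume that this lower limit exceeds any prescribed constant depending on $V$, $Q$ and $\lambda$, and construct a model with $a=1$.

\emph{Step 2: a ratchet with widening teeth.} Let $\zeta$ be a smooth probability density supported in $(1,2)$, and let $c_1>0$ be a constant to be chosen. For $z\ge1$ put
\[
\ell(z)=c_1\int_1^2\ep_{zu}^{-1/2}\zeta(u)\,\md u,\qquad\Xi(z)=\int_1^z\ell(u)\,\md u .
\]
Assumption \ref{ass:schedule} gives $1\le\ep_s/\ep_t\le(t/s)^Q$ for $0<s\le t$. Hence $\ell$ is smooth and non-decreasing, and
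\begin{equation}\label{eq:ell}
c_1^2\le\ep_z\ell(z)^2\le2^Qc_1^2,\qquad|\ell^{(j)}(z)|\le C_j\frac{\ell(z)}{z^j},\qquad\Xi(z)\ge c\,z\ell(z)\quad(z\ge2),
\end{equation}
where $C_j$ and $c$ depend only on $Q$ and $\zeta$. For the derivative bounds, substitute $u'=zu$ and differentiate $\zeta$. It follows that all derivatives of $\Xi^{-1}$ of positive order are bounded on $[0,\infty)$.

Let $\zeta_1:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\zeta_2:\R^{d_x}\to[0,1]$ be smooth, not identically zero, and supported in the unit ball. For $s\in\{0,\lambda\}$ define
\[
G(\theta,x)=\zeta_1(x_1)\,G_0\big(\theta,\Xi^{-1}(x_1)\big)+s\sin(\theta-\theta_\infty)\,\zeta_2(x).
\]
Then $G\in\mathcal C_b^\infty$, and $G$, $\partial_\theta G$ and $\partial^2_\theta G$ are $O(\lambda)$ whatever $\Xi$ is. By \eqref{eq:louis}, $1/2\le F''\le2$.

The posterior $\pi_{\theta_\infty}$ does not depend on $s$, so the two values of $F'(\theta_\infty)$ differ by $\lambda\pi_{\theta_\infty}(\zeta_2)$. For one of the two choices of $s$ we therefore have
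\begin{equation}\label{eq:gap}
|\theta^\star-\theta_\infty|\ge2c_\star,
\end{equation}
where $c_\star>0$ depends on $V$, $\lambda$ and $\zeta_2$, but not on $\Xi$. Fix $\eta\le\eta_0$ with
\[
(C_0+1)\sqrt\eta\le\kappa/4,\qquad(C_0+1)\eta\le c_\star^2,
\]
and set $\beta_0=1/\eta$.

\emph{Step 3: the phase process.} Let $X^1$ be the first coordinate of $X$. While $X^1_t\ge2$, It\^o's formula shows that $\theta_t$ and $Z_t=\Xi^{-1}(X^1_t)$ solve \eqref{eq:ratchet} for the coupling $G_0$, with
\[
e(t,z)=\ep_t\ell(z)^2,\qquad f_t=\ell(Z_t)\,\partial_{x_1}V(X_t)+\frac{\ell'(Z_t)}{\ell(Z_t)} .
\]
Consider the cone $\{t\ge t_0,\ |z-\kappa t|\le\kappa t/2\}$, on which $\Xi(z)\ge2$ if $t_0$ is large. On the cone, $\ep_t/\ep_z$ is bounded above and below by positive constants depending only on $Q$ and $\kappa$. By \eqref{eq:ell}, we can choose $c_1$ and $e_->0$, depending only on $Q$, $\kappa$ and $\eta$, so that $e_-\le e\le\eta$ there. This fixes the constant $K$ of Lemma \ref{lem:ratchet}. The derivatives of $e$ in \eqref{eq:econd} are $O(e/t)$, so \eqref{eq:econd} holds on the cone for large $t_0$.

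For $V=V_\alpha$ we have $|\partial_{x_1}V|\le x_1^{\alpha-1}$ when $x_1>0$. On the cone, \eqref{eq:ell} then gives
\begin{equation}\label{eq:load}
|f_t|\le C\ell(Z_t)^\alpha Z_t^{\alpha-1}+\frac Ct\le C\big(t^{q_\alpha}\ep_t\big)^{-\alpha/2}+\frac Ct ,
\end{equation}
because $\alpha q_\alpha/2=1-\alpha$. The constant $C$ depends on the schedule only through $Q$. By Step 1, we may thus assume that $Kf_t^2\le\sqrt\eta$ on the cone for large $t_0$. For $V=V_{\rm St}$ we have $|\partial_{x_1}V|\le k/x_1$. Then $|f_t|\le C/t$, and the same bound holds for every schedule.

\emph{Step 4: reaching the cone.} Let $\md O_t=-O_t\,\md t+\sqrt{2/\beta}\,\md W_t^0$ with $O_0=\theta_0$. Then $|\theta_t-O_t|\le\|\partial_\theta G\|_\infty\le1$. Choose $R$, independent of $t_0$ and $\beta$, such that $\bP(|O_{t_0}|\le R-1,\ |X_0|\le R)\ge1/2$. Fix $t_0$ large enough for Step 3 and such that
\[
\kappa t_0/4>1+K(1+R^2)+2K .
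\]
Let $E_0=\{|\theta_{t_0}|\le R,\ \Xi(\kappa t_0-1)\le X^1_{t_0}\le\Xi(\kappa t_0+1)\}$.

The drift of $X$ is bounded on $[0,t_0]$. Girsanov's theorem removes it, by a change of measure whose density has second moment bounded uniformly in $\beta$. Under the new measure, $(\theta_0,X_0,W^0)$ keeps its law, and $X_{t_0}-X_0$ is an independent non-degenerate Gaussian. The new probability of $E_0$ is thus bounded below uniformly in $\beta$. By Cauchy--Schwarz, so is $\bP(E_0)$.

\emph{Step 5: staying in the cone.} On $E_0$, let $\sigma$ be the first time after $t_0$ at which $|Z_t-\kappa t|=\kappa t/2$. With conditional probability at least $1/2$ we have $\Gamma\le2K$. In that case \eqref{eq:pathwise} gives, for all finite $t\in[t_0,\sigma]$,
\[
|Z_t-\kappa t|\le1+\kappa(t-t_0)/4+K(1+R^2)+2K<\kappa t/4 .
\]
Hence $\sigma=\infty$ and $X_t^1\to\infty$. On the same event, \eqref{eq:pathwise} gives
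\[
\limsup_{t\to\infty}\frac1t\int_0^t|\theta_s-\theta_\infty|^2\md s\le(C_0+1)\eta\le c_\star^2 .
\]
By \eqref{eq:gap} and Minkowski's inequality, $\liminf t^{-1}\int_0^t|\theta_s-\theta^\star|^2\md s\ge c_\star^2$. Undoing the rescaling only changes this constant, and Fatou's lemma gives the bound on $\Err$. \qed

\subsection{Proof of Theorem \ref{thm:gap}}

\paragraph{Parts (i) and (ii).} If \eqref{eq:func} holds with $A_2=0$, then \eqref{eq:D} gives $\bar D\le2dLA_1\ep$, and we apply \eqref{eq:err} with $r=1$. Part (i) now follows from Lemma \ref{lem:func}.

For (ii), convexity of $F$ and \eqref{eq:mgf} give $\log\pi_\theta(e^{v\cdot g_\theta})\le L|v|^2/2$ for all $v$. The entropy inequality, optimised over $v$, yields
\[
|\rho(g_\theta)|^2\le2L\,\KL(\rho|\pi_\theta)\le L\tau\,I(\rho|\pi_\theta).
\]
So we may take $A_1=L\tau$.

\paragraph{Part (iii).} We construct a block with one or two parameters whose time-averaged error has lower limit at least $c(\ep\tau+1/\beta)$. Independent copies of the block, with one uncoupled parameter if necessary, then give the factor $d$ without changing $L$, $\mu$ or $\tau$. Let $M$ be a large absolute constant, fixed below.

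If $\ep\tau\le M$, take $U=\theta^2/2+(x/\sqrt\tau-\theta)^2/2$, for which $F=\theta^2/2+\text{const}$. The system is linear, and solving the equations for its stationary covariance gives
\[
\lim_{t\to\infty}\E\theta_t^2=\frac{\ep\tau+(1+\ep\tau)/\beta}{1+2\ep\tau}\ge\frac{\ep\tau+1/\beta}{1+2M}.
\]

If $\ep\tau>M$, we let the ratchet stretch a weak spring. Take $G_0$ from Example \ref{ex}, fix $\eta\le\eta_0$ with $C_0\sqrt\eta\le\kappa/2$, and set $\beta_0=1/\eta$. With $\theta=(u,v)$, define
\[
U=\frac{u^2+v^2}2+G_0(u,z)+\frac{(bz-v)^2}2,\qquad z=x\sqrt{\ep/\eta},\qquad b^2=\frac{2\eta}{\ep\tau}.
\]
For $M\ge2/\eta$ we have $b\le\eta$. As $\ep\le1$, the Hessian of $U$ is bounded by an absolute constant. Each posterior is a Gaussian of variance $\tau/2$ multiplied by a factor $1+O(\lambda)$. The log-Sobolev inequality with constant $\tau$ thus follows from the Holley--Stroock perturbation lemma \cite[Section 5.1]{BGL}. Moreover $\mathrm{Var}_{\pi_\theta}(bz)=1+O(\lambda)$, so \eqref{eq:louis} gives $\nabla^2F=\mathrm{Id}+O(\lambda)$. Since $\nabla F(0)=O(\lambda)$, we have $|\theta^\star|\le1$.

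The pair $(u_t,Z_t)$ solves \eqref{eq:ratchet} with $e=\eta$ and $f=bS$, where $S=bZ-v$. The potential is a positive definite quadratic form plus a term with bounded gradient. The Lyapunov function $u^2+v^2+\eta z^2$ therefore shows that second moments are bounded in time.

Write $[\,\cdot\,]_t=t^{-1}\int_0^t\E(\cdot)\,\md s$. Taking expectations in \eqref{eq:pathwise} and dividing by $t$ gives
\[
\liminf_{t\to\infty}[S^2]_t\ge\frac\kappa{2Kb^2}.
\]
The process $bv_tZ_t$ has bounded mean, and its drift is $S^2-v^2-(b/\eta)\,v\,(\partial_zG_0+bS)$. Using $b\le\eta\le1$ and $|\partial_zG_0|\le1$, we get
\[
[S^2]_t\le\big[v^2+|v|+|v||S|\big]_t+o(1)\le\big[2v^2+\tfrac12+\tfrac12S^2\big]_t+o(1).
\]
Hence
\[
\liminf_{t\to\infty}[v^2]_t\ge\frac{\kappa\,\ep\tau}{16K\eta}-\frac14 .
\]
As $|\theta^\star|\le1$, for $M$ large the lower limit of $[\,|\theta-\theta^\star|^2]_t$ is at least $c\,\ep\tau$. This is at least $\frac c2(\ep\tau+1/\beta)$, because $\ep\tau>M\ge1$. \qed

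\end{document}
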